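# Instance-Optimal Bounds for Selective Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BBQ selective sampler of Cesa-Bianchi, Gentile and Orabona queries a label whenever the confidence width of Regularized Least Squares (RLS) exceeds a threshold. Its query bound is known to be nearly optimal on the worst sequence of instances. We ask how many labels could be saved on a *given* sequence by a sampler that knows the sequence in advance. In any RKHS, the saving is at most a constant factor. If any sampler reaches accuracy ε with N expected queries, then a suitably regularized BBQ reaches accuracy 9ε with at most 2N queries, whatever the dimension and the length of the sequence. For the underlying selection problem we find the exact limiting competitive ratio of BBQ, which equals one once the squared threshold is relaxed by a factor 4/3. Finally, we show that a Banach space admits an online sampler with such a constant-factor guarantee if and only if it is a weak Hilbert space.

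## 1. Introduction

A selective sampler sees instances one at a time, and must decide on the spot whether to pay for the current label. Cesa-Bianchi et al. (2009) studied this protocol for arbitrary instance sequences with linear label noise. They showed that $\widetilde{\mathcal O}(d/\varepsilon^2)$ queries suffice to estimate the Bayes margin to within ε on the remaining steps. They also noted that on some sequence this many queries are needed.

This leaves open how good their BBQ rule is on all the other sequences. BBQ is myopic: it skips every instance on which it is already accurate, and a skipped label cannot be recovered. Since labels are noisy, that label would still have carried information. A *clairvoyant* sampler, which knows the future instances, can buy a few unneeded labels now in order to avoid many queries later. It can also randomize and react to the labels it has seen, whereas BBQ does neither.

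We show that in a Hilbert space these advantages together are worth only constant factors, on every sequence (Theorem 1). The comparison holds even against samplers that only have to predict the sign of the margin. It rests on a deterministic inequality with a sharp constant, which charges the queries made only by BBQ to those made only by its competitor (Theorem 2).

The usual log-determinant bound cannot give such a result. On $d$ orthonormal vectors followed by many copies of the first one, that bound has order $d/\varepsilon^2$, while BBQ makes order of $d+1/\varepsilon^2$ queries.

Theorem 1 allows failure probability δ on each step. If accuracy is required on all $T$ steps at once, the constant-factor guarantee survives when $\delta\le 1/T$. For fixed δ we prove that no online sampler has it (Theorem 3).

Finally, we determine the role of the RKHS assumption. When instances lie in a general Banach space, a constant-factor guarantee is possible exactly in the weak Hilbert spaces of Pisier (1988), and there the BBQ rule achieves it (Theorem 4). In $\ell_r^d$ with $r\ne2$, foresight is worth a power of $d$.

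### 1.1. Related work and comparison

Our accuracy requirement comes from the KWIK framework (Li et al., 2008; Strehl & Littman, 2008). Later samplers exploit the observed margins and handle adaptive adversaries or general function classes (Orabona & Cesa-Bianchi, 2011; Dekel et al., 2012; Sekhari et al., 2023). Lower bounds in this line of work hold on specially constructed sequences.

The closest result we know is by Chen et al. (2021). For cumulative square loss, they show that a randomized relative of BBQ is minimax optimal, up to logarithms, over sequences made of subspaces with prescribed dimensions and durations. Camilleri et al. (2021) give instance-dependent bounds for best-arm identification from an i.i.d. stream. Leverage scores also drive online row sampling (Cohen et al., 2016; Woodruff & Yasuda, 2022), where sample sizes are bounded through log-determinants. To our knowledge, no earlier work compares a sampler for this noise model with the best one for each individual sequence.

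Several of our tools are borrowed. Giving the online algorithm a relaxed constraint is the resource augmentation of Sleator and Tarjan (1985). Lemma 2 combines the two-point bound for linear functionals (Donoho, 1994) with the change of measure used for bandits (Kaufmann et al., 2016). The LogDet divergence has served as a potential in metric learning (Davis et al., 2007). Triangular matrices of Hahn–Banach functionals, and their determinants, were used by DeVore et al. (2013) to compare greedy reduced bases with Kolmogorov widths. That problem has no noise, and its competitor has no arrival order to respect.

## 2. Preliminaries

Fix instances $x_1,\dots,x_T$ in the unit ball of a real Banach space $X\neq\{0\}$. The labels $Y_t\in\{-1,+1\}$ are independent, with $\mathbb E\,Y_t=\Delta_t=\langle u,x_t\rangle$ for an unknown $u$ in the unit ball of $X^*$. Cesa-Bianchi et al. (2009) take $X$ to be a Hilbert space and all these norms to equal one. Our lower bound constructions use shorter vectors as well.

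At step $t$ a sampler outputs an estimate $\widehat\Delta_t$ and a decision $Z_t\in\{0,1\}$, and it observes $Y_t$ if $Z_t=1$. Both outputs may depend on $T$, on internal randomness, and on the labels queried earlier. An *online* sampler has seen only $x_1,\dots,x_t$, whereas a *clairvoyant* one knows the whole sequence. Let $N_T=\sum_tZ_t$.

A sampler is *$(\varepsilon,\delta)$-accurate* on the sequence if
$$\mathbb P_u\big(Z_t=0,\ |\widehat\Delta_t-\Delta_t|>\varepsilon\big)\le\delta\qquad\text{for all $u$ and $t$.}$$
It is *$(\varepsilon,\delta)$-sign-accurate* under the weaker condition that $\mathbb P_u(Z_t=0,\ \mathrm{SGN}(\widehat\Delta_t)\ne\mathrm{SGN}(\Delta_t))\le\delta$ whenever $|\Delta_t|>\varepsilon$, where $\mathrm{SGN}(0)=+1$. We write $\mathrm{OPT}_\varepsilon$ for the infimum of $\sup_u\mathbb E_uN_T$ over all $(\varepsilon,\delta)$-accurate clairvoyant samplers. Throughout,
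$$\delta\le1/32\qquad\text{and}\qquad\lambda=\ln(2/\delta).$$

A *design* is a vector $p\in[0,1]^T$, and its cost is $|p|=\sum_tp_t$. A set of steps is identified with its indicator vector. The *width* of $p$ at step $t$ is defined by
$$\omega_t(p)^2=\min_{q\in\mathbb R^{t-1}}\ \Big\|x_t-\sum_{s<t}q_s\sqrt{p_s}\,x_s\Big\|^2+\lambda\|q\|_2^2 .\tag{1}$$
This is a combined bound on bias and variance. We call $p$ *σ-feasible* if $\omega_t(p)\le\sigma$ whenever $p_t<1$.

The width is the distance in $X\oplus_2\mathbb R^T$ from $(x_t,0)$ to the span of the vectors $(\sqrt{p_s}\,x_s,\sqrt\lambda\,e_s)$ with $s<t$. By the Hahn–Banach theorem,
$$\omega_t(p)=\max\Big\{\langle v,x_t\rangle\ :\ \|v\|^2+\frac1\lambda\sum_{s<t}p_s\langle v,x_s\rangle^2\le1\Big\}.\tag{2}$$

The next two lemmas relate feasible designs to accurate samplers.

**Lemma 1** *Let $G$ be a σ-feasible set. The sampler that queries the steps in $G$ and outputs $\widehat\Delta_t=\sum_{s\in G,\,s<t}q_sY_s$, where $q$ attains (1), is $(\sqrt3\,\sigma,\delta)$-accurate.*

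**Proof:** Fix $t\notin G$ and let $\rho=x_t-\sum_{s\in G,\,s<t}q_sx_s$. The bias of $\widehat\Delta_t$ is at most $\|\rho\|$. By Hoeffding's inequality, $\widehat\Delta_t$ is within $\sqrt{2\lambda}\,\|q\|_2$ of its mean except with probability $2e^{-\lambda}=\delta$. By Cauchy–Schwarz, $\|\rho\|+\sqrt{2\lambda}\,\|q\|_2\le\sqrt3\,\omega_t(G)$. □

**Lemma 2** *Let a sampler be $(\varepsilon,\delta)$-accurate and let $\|u\|\le1/2$. Then there is a $4\varepsilon$-feasible design with $p_t\le2\,\mathbb P_u(Z_t=1)$ for all $t$. For $u=0$, sign-accuracy is enough.*

**Proof:** Let $\pi_t=\mathbb P_u(Z_t=1)$. Set $p_t=1$ if $\pi_t\ge1/2$, and $p_t=\pi_t$ otherwise. Suppose that $\pi_t<1/2$ and $\omega_t(p)>4\varepsilon$. Dividing a maximizer of (2) by 4 gives $v$ with
$$\langle v,x_t\rangle>\varepsilon,\qquad\|v\|\le\frac14,\qquad\sum_{s<t}\pi_s\langle v,x_s\rangle^2\le\frac\lambda{16}.$$
One of the events $\{Z_t=0,\ \widehat\Delta_t\ge\langle u,x_t\rangle\}$ and $\{Z_t=0,\ \widehat\Delta_t<\langle u,x_t\rangle\}$ has $\mathbb P_u$-probability above $1/4$. Call it $\mathcal E$. Let $u'=u-v$ in the first case and $u'=u+v$ in the second. Accuracy, or sign-accuracy if $u=0$, gives $\mathbb P_{u'}(\mathcal E)\le\delta$.

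The negative entropy of a label with mean $m$ has second derivative $1/(1-m^2)$. Hence two labels with means $m,m'\in[-\frac34,\frac34]$ have KL divergence at most
$$\tfrac87\,(m-m')^2.\tag{3}$$
By the chain rule, the divergence between the laws under $u$ and $u'$ of everything the sampler knows at step $t$ is at most $\frac87\cdot\frac\lambda{16}=\frac\lambda{14}$. By data processing applied to $\mathcal E$, it is at least
$$\frac14\ln\frac1{4\delta}+\frac34\ln\frac34\ \ge\ \frac\lambda4-0.74 .$$
These bounds contradict each other, since $\lambda\ge\ln64$. □

## 3. Optimality of BBQ on every sequence

Algorithm 1 is the version of BBQ that we analyze. Its query set $G$ is τ-feasible by construction, and does not depend on the labels.

> **Algorithm 1** BBQ with threshold τ
>
> **Parameters:** $\tau>0$, $\lambda>0$
> **Initialization:** $G=\emptyset$
> **for** $t=1,2,\dots$ **do**
> &emsp;observe $x_t$, and compute $\omega_t(G)$ and the minimizer $q$ in (1);
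> &emsp;output $\widehat\Delta_t=\sum_{s\in G}q_sY_s$;
> &emsp;**if** $\omega_t(G)>\tau$ **then** query $Y_t$ and add $t$ to $G$.
> **end for**

In this section and the next, $X$ is a Hilbert space. Then $\widehat\Delta_t$ is the RLS estimate with regularizer λ, it can be computed with kernels, and
$$\omega_t(p)^2=x_t^\top\Big(I+\frac1\lambda\sum_{s<t}p_sx_sx_s^\top\Big)^{-1}x_t.\tag{4}$$
For $\lambda=1$, the quantity $r_t$ of Cesa-Bianchi et al. (2009) equals $\omega_t^2/(1+\omega_t^2)$. So Algorithm 1 uses their query rule, with a constant threshold and a regularizer tuned to the confidence level.

**Theorem 1** *Let $\varepsilon\le1/9$. On every sequence in a Hilbert space, BBQ with $\tau=5\varepsilon$ is $(9\varepsilon,\delta)$-accurate and*
$$|G|\le2\,\mathbb E_uN_T$$
*for every $(\varepsilon,\delta)$-accurate clairvoyant sampler, with query count $N_T$, and every $\|u\|\le1/2$. With $u=0$, the same holds for every $(\varepsilon,\delta)$-sign-accurate sampler.*

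In particular, BBQ determines the label complexity of each sequence. If $G_\tau$ is its query set at threshold τ, then Theorem 1 and Lemma 1 give
$$\tfrac12\,|G_{5\varepsilon}|\ \le\ \mathrm{OPT}_\varepsilon\ \le\ |G_{\varepsilon/\sqrt3}| .$$
The statement for signs concerns the worst case over targets. A margin-based sampler can still be cheaper on a target with large margins.

Theorem 1 follows from the next result, which is deterministic and holds for every $\lambda>0$.

**Theorem 2** *Let $X$ be a Hilbert space, $\theta=\tau^2/\lambda$ and $\beta=\sigma^2/\tau^2$.*

1. *On every sequence, every σ-feasible design $p$ satisfies*
$$\Big(1-\beta-\frac\theta2\Big)\sum_{t\in G}(1-p_t)\ \le\ \frac14\sum_{t\notin G}p_t.\tag{5}$$
*Hence, if $\beta<1-\theta/2$,*
$$|G|\le\max\Big\{1,\ \frac1{4(1-\beta)-2\theta}\Big\}\,|p| .$$
2. *For fixed λ and $\beta\in(3/4,1)$, there are sequences in $\ell_2$ and σ-feasible sets $p$ for which $|G|/|p|\to1/(4(1-\beta))$ as $\tau\to0$.*

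Thus, when $\beta\le\frac34-\frac\theta2$, BBQ pays no more than the best design chosen in hindsight, and $\frac34$ cannot be increased.

The proof tracks the discrepancy between the information held by BBQ and by its competitor. For positive definite $n\times n$ matrices, let
$$D(A,B)=\mathrm{tr}(B^{-1}A)-\ln\det(B^{-1}A)-n\ \ge\ 0 .$$

**Lemma 3** *Let $a=z^\top A^{-1}z$ and $b=z^\top B^{-1}z$. Then:*

1. $D(A+zz^\top,B)-D(A,B)=b-\ln(1+a)$;
2. $D(A,B+zz^\top)-D(A,B)\le a/4$;
3. $D(A+zz^\top,B+zz^\top)-D(A,B)\le0$.

**Proof:** Assume $z\ne0$. Property 1 follows from $\det(A+zz^\top)=(1+a)\det A$. Let $c=z^\top B^{-1}AB^{-1}z$, so that $c\ge b^2/a$ by Cauchy–Schwarz. Let $w=b/\sqrt{1+b}$, and recall that $\ln(1+b)\le w$. By the Sherman–Morrison formula, the difference in Property 2 equals
$$\ln(1+b)-\frac c{1+b}\ \le\ w-\frac{w^2}a\ \le\ \frac a4 .$$
Combining this expression with Property 1, the difference in Property 3 equals
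$$\ln\frac{1+b}{1+a}+\frac{b-c}{1+b}\ \le\ \frac{b-a}{1+a}+\frac{b(a-b)}{a(1+b)}\ =\ -\frac{(a-b)^2}{a(1+a)(1+b)}.\qquad\square$$

Property 2 is the key point. It bounds the competitor's gain from a label by the uncertainty of *BBQ* on that instance, which is small whenever BBQ skips it.

**Proof:** [of Theorem 2] *Part 1.* Work in the span of the instances. Let $z_t=x_t/\sqrt\lambda$ and
$$A_t=I+\sum_{s\in G,\,s<t}z_sz_s^\top,\qquad B_t=I+\sum_{s<t}p_sz_sz_s^\top .$$
Set $a_t=z_t^\top A_t^{-1}z_t$ and $b_t=z_t^\top B_t^{-1}z_t$. By (4), $t\in G$ exactly when $a_t>\theta$, and $b_t\le\beta\theta$ whenever $p_t<1$. Let $D_t=D(A_t,B_t)$.

If $t\notin G$, Property 2 applied to $\sqrt{p_t}\,z_t$ gives $D_{t+1}-D_t\le p_t\theta/4$.

If $t\in G$, apply Property 1 to $\sqrt{1-p_t}\,z_t$ and then Property 3 to $\sqrt{p_t}\,z_t$. Using $\ln(1+y)\ge y-y^2/2$, we get
$$D_{t+1}-D_t\le(1-p_t)\,b_t-\ln\big(1+(1-p_t)\theta\big)\le-(1-p_t)\,\theta\Big(1-\beta-\frac\theta2\Big).$$
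Since $D_1=0$ and $D_{T+1}\ge0$, summing over $t$ gives (5). The bound on $|G|$ follows by writing $|G|=\sum_{t\in G}(1-p_t)+\sum_{t\in G}p_t$.

*Part 2.* Let $e_0,e_1,\dots$ be orthonormal. Let $\eta=2-2\beta(1-\theta)$, which lies in $(0,1)$ for small θ. At step $t$, define $h$ and $\mu$ by
$$e_0^\top A_t^{-1}e_0=\frac1h,\qquad e_0^\top B_t^{-1}e_0=\frac1{\mu h}.$$
Initially $h=\mu=1$. We use two kinds of steps.

- If $\mu<2$, let $z_t=\sqrt{\theta h}\,e_0$ and $p_t=1$. Then $a_t=\theta$, so BBQ skips. Since $B_t$ is only ever updated along $e_0$, μ increases by θ.
- If $\mu\ge2$, let $z_t=\sqrt{\theta/(1-\theta)}\,\big(\sqrt{\eta h}\,e_0+\sqrt{1-\eta}\,e_t\big)$ and $p_t=0$. Then $a_t=\theta/(1-\theta)$, so BBQ queries. Also $b_t\le\frac\theta{1-\theta}(1-\frac\eta2)=\beta\theta$, so $p$ remains feasible. By Sherman–Morrison, both $1/h$ and μ are multiplied by $1-\eta\theta$.

Stop after $N=\lfloor\ln(1/\theta)/(2\theta)\rfloor$ steps of the second kind. Throughout, $h\le(1-\theta)^{-N}=\mathcal O(\theta^{-1/2})$, so $\|x_t\|\le1$ for small θ. Since μ always stays below $2+\theta$,
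$$2+\theta\ \ge\ 1+\theta\,|p|-(2+\theta)\,\eta\theta N .$$
As $\theta\to0$ we have $\theta N\to\infty$ and $\eta\to2(1-\beta)$. Hence $\limsup|p|/N\le4(1-\beta)$. Part 1 gives the matching inequality. □

**Proof:** [of Theorem 1] Accuracy follows from Lemma 1, since $5\sqrt3<9$. Lemma 2 turns the competitor into a $4\varepsilon$-feasible design of cost at most $2\,\mathbb E_uN_T$. Here $\beta=0.64$ and $\theta<0.08$, so Theorem 2 gives $|G|\le|p|$. □

**Remark 1** *Every online rule for building a τ-feasible set needs some relaxation of the threshold. Take $\beta=1$ in the construction above, so that $\eta=2\theta$, and begin with $\lceil2/\theta\rceil$ steps of the first kind. The empty set is feasible on this prefix, so a rule with a finite competitive ratio skips all of it. Now $\mu\ge3$. It takes $\Omega(\theta^{-2})$ steps of the second kind to bring μ below 2, and the rule must query all of them. Its ratio is therefore $\Omega(1/\theta)$.*

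## 4. Accuracy on all steps at once

Call a sampler *uniformly* $(\varepsilon,\delta)$-accurate if, for every $u$, with probability at least $1-\delta$ its error is at most ε on all unqueried steps. This is the guarantee of Parametric BBQ (Cesa-Bianchi et al., 2009, Theorem 2). Let $\mathrm{OPT}^{\rm unif}_\varepsilon\ge\mathrm{OPT}_\varepsilon$ be the corresponding clairvoyant optimum.

**Theorem 3**

1. *Let $\varepsilon\le1/9$ and $\lambda'=\ln(2T/\delta)$. In a Hilbert space, BBQ with regularizer $\lambda'$ and $\tau=5\varepsilon\sqrt{\lambda'/\lambda}$ is uniformly $(9\varepsilon\sqrt{\lambda'/\lambda},\,\delta)$-accurate and makes at most $2\,\mathrm{OPT}_\varepsilon$ queries. If $\delta\le1/T$, this accuracy is at most $13\varepsilon$.*
2. *Let $X=\mathbb R^d$, $T=4^d$, $\varepsilon=1/d$, $\delta=1/32$ and $\alpha,R\ge1$. Suppose that, on every sequence, an online sampler is uniformly $(\alpha\varepsilon,\delta)$-accurate and has $\sup_u\mathbb E_uN_T\le R\cdot\mathrm{OPT}^{\rm unif}_\varepsilon$. Then*
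$$\alpha^2R=\Omega\Big(\sqrt{\ln T/\ln\ln T}\Big).$$

**Proof:** *Part 1.* Replacing λ by $\lambda'$ multiplies each width by at most $\sqrt{\lambda'/\lambda}$. So Theorem 2 applies to the design of Lemma 2 with the same β and θ as before. Accuracy follows from Lemma 1 at confidence $\delta/T$ and a union bound.

*Part 2.* We may assume that $d$ is large and $\alpha^2R\le\sqrt d$. Let
$$\Lambda=\ln(128d),\qquad b=\frac{\varepsilon}{\sqrt{60R\Lambda}},\qquad\eta=\frac{8\alpha\varepsilon}{bd}.$$
The first phase of the sequence has $d^4$ copies of each basis vector. The second phase has $d^5$ sweeps through all the vectors $\eta s$ with $s\in\{-1,1\}^d$. The remaining instances are zero. For large $d$ we have $\eta\sqrt d\le1$ and $b\sqrt d\le3/4$.

Consider the clairvoyant sampler that queries the first $m$ copies of each basis vector and estimates $u$ by the label averages. We use Hoeffding's inequality twice.

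- With $m=\lceil2\Lambda/\varepsilon^2\rceil$, it fails on the first phase with probability at most $1/64$. The online sampler cannot exclude that only zeros follow this phase. So, under every $u$, it makes at most $N_1=3Rd\Lambda/\varepsilon^2$ expected queries there.
- With the larger value $m=\lceil128\alpha^2/b^2\rceil\le d^4$, it also fails on the second phase with probability at most $2^{d+1}e^{-d}\le1/64$. So the online sampler makes at most $N=Rdm=\mathcal O(\alpha^2R^2d^3\Lambda)=o(d^5)$ expected queries in total.

Now let $u=b\xi$ with $\xi\in\{-1,1\}^d$. With probability at least $1-\delta-o(1)$, the online sampler is accurate and leaves some sweep unqueried. Let $\hat s$ maximize its estimate in the first unqueried sweep, and be arbitrary if there is none. On this event,
$$b\eta\,\langle\hat s,\xi\rangle\ \ge\ b\eta d-2\alpha\varepsilon\ =\ \tfrac34\,b\eta d,$$
so $\hat s$ and ξ differ in at most $d/8$ coordinates. The expected number of wrong coordinates is thus at most $d/4$.

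Let $\bar K$ be the KL divergence between the transcripts under ξ and under ξ with one coordinate flipped, averaged over ξ and the coordinate. By Assouad's lemma and Pinsker's inequality, every estimator has on average at least $\frac d2\big(1-\sqrt{\bar K/2}\big)$ wrong coordinates. Hence $\bar K\ge1/2$. On the other hand, (3) gives
$$\bar K\le5b^2\big(N_1/d+\eta^2N\big)=\tfrac14+5b^2\eta^2N .$$
So $N\ge d^4/(1280\,\alpha^2)$. Comparing with the upper bound on $N$ gives $\alpha^4R^2=\Omega(d/\Lambda)$. □

## 5. The spaces that admit an optimal sampler

Algorithm 1 and Lemmas 1 and 2 apply in every Banach space, but the potential $D$ needs an inner product. Its role is taken by the constant
$$\Gamma(X)=\sup\Big\{\big|\det\big(\langle v_i,z_j\rangle\big)_{i,j\le n}\big|^{1/n}\ :\ n\ge1,\ \|v_i\|_{X^*}\le1,\ \|z_j\|_X\le1\Big\}.$$
We always have $\Gamma(X)\ge1$, with equality in Hilbert spaces. Finiteness of $\Gamma(X)$ characterizes the *weak Hilbert spaces* (Pisier, 1988; 1989). Some of these, such as the 2-convexified Tsirelson space, are not isomorphic to a Hilbert space. Our proofs use only the definition of Γ.

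**Theorem 4** *Let $X$ be a Banach space and $\Gamma=\Gamma(X)$.*

1. *Suppose $\Gamma<\infty$. On every sequence, BBQ with $\tau=640\,\Gamma\sigma$ satisfies $|G|\le|p|$ for every σ-feasible design $p$. Consequently, with $\sigma=4\varepsilon$, it is $(4500\,\Gamma\varepsilon,\delta)$-accurate and makes at most $2\,\mathrm{OPT}_\varepsilon$ queries.*
2. *Fix δ and $\alpha,R\ge1$. Suppose that for every small ε there is an online sampler which, on every sequence, is $(\alpha\varepsilon,\delta)$-sign-accurate and satisfies*
$$\mathbb E_0N_T\le R\,\big(\mathrm{OPT}_\varepsilon+\lambda/\varepsilon^2\big).$$
*Then $\Gamma\le450\,\alpha^2R$.*

For example, let $d$ be a power of two. Pairing the coordinate vectors with the normalized rows of a Hadamard matrix gives $\Gamma(\ell_r^d)\ge d^{|1/2-1/r|}$. So with instances in the cube and targets in the $\ell_1$ ball, every online sampler has $\alpha^2R=\Omega(\sqrt d)$.

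Say that a matrix has *growth $(C,\mu)$* if, for every $j\ge0$, its $j\times j$ minors are at most $C\mu^j$ in absolute value.

**Lemma 4** *If $P$ and $P'$ have growth $(C,\mu)$ and $(C',\nu)$, then $P+P'$ has growth $\big(CC',(\sqrt\mu+\sqrt\nu)^2\big)$. In particular, $\Gamma(X\oplus_2\mathbb R^T)\le4\Gamma(X)$.*

**Proof:** A minor of order $n$ of $P+P'$ is a signed sum of products of a minor of $P$ and the complementary minor of $P'$. Its absolute value is therefore at most
$$CC'\sum_j\binom nj^2\mu^j\nu^{n-j}\le CC'\big(\sqrt\mu+\sqrt\nu\big)^{2n}.$$
A matrix of pairings of unit-ball vectors in $X\oplus_2\mathbb R^T$ is the sum of two matrices of growth $(1,\Gamma(X))$ and $(1,1)$. □

**Proof:** [of Theorem 4, Part 1] Dividing the instances, σ and τ by $\sqrt\lambda$, we may assume $\lambda=1$. We may also assume $\tau\le1$, since otherwise $G$ is empty. Let
$$M=\{t\in G:p_t<1\},\qquad S=\sum_{i\notin G}p_i .$$
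It suffices to prove $|M|\le S$, so assume $M\neq\emptyset$. We build a triangular matrix with large diagonal, and bound its determinant in terms of $S$.

*The matrix.* In $X\oplus_2\mathbb R^T$, let $L_t$ be the span of $\{(x_s,e_s):s\in G,\ s<t\}$. Then $\omega_t(G)$ is the distance from $(x_t,0)$ to $L_t$. We can therefore choose:

- for each $i\notin G$, a vector $z_i\in(x_i,0)+L_i$ with $\|z_i\|\le\tau$;
- for each $t\in M$, a functional $V_t$ of norm at most 1 that vanishes on $L_t$ and has $V_t(x_t,0)>\tau$.

For $s\in M$, feasibility gives $x_s=\rho_s+\sum_{i}q_{si}\sqrt{p_i}\,x_i$, where $\|\rho_s\|^2+\|q_s\|_2^2\le\sigma^2$ and $q_{si}=0$ for $i\ge s$. Define
$$h_s=\Big(\rho_s,\ -\sum_{i\in G}q_{si}\sqrt{p_i}\,e_i\Big),\qquad f_s=\sum_{i\notin G}q_{si}\sqrt{p_i}\,z_i .$$
Then $\|h_s\|\le\sigma$ and $(x_s,0)-h_s-f_s\in L_s$. For $s,t\in M$, let $H_{ts}=V_t(h_s)$, $F_{ts}=V_t(f_s)$ and $W=H+F$.

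If $s\le t$, then $W_{ts}=V_t(x_s,0)$. If $s<t$, this also equals $-V_t(0,e_s)$. Hence
$$W_{tt}>\tau,\qquad\sum_{s\in M,\,s<t}W_{ts}^2\le1 .$$

*Making it triangular.* Let $\eta=\tau/10=64\,\Gamma\sigma$. Color the elements of $M$ in increasing order with $\lceil\eta^{-2}\rceil$ colors. Give $t$ the color that minimizes $\sum_sW_{ts}^2$, where the sum is over earlier elements of that color. This minimum is at most $\eta^2$.

Restrict all matrices to the largest color class, whose size is
$$m\ge\eta^2|M|/2=\tau^2|M|/200 .$$
Let $E$ be the strictly lower triangular part of the restricted $W$. Then $W-E$ is upper triangular, so
$$\det(H+F-E)>\tau^m.\tag{6}$$

*Bounding the determinant.* The rows of $E$ have norm at most η, so $E$ has growth $(1,\eta)$ by Hadamard's inequality. By Lemma 4, $H$ has growth $(1,4\Gamma\sigma)=(1,\eta/16)$.

Write $F=\Phi Q$, where $\Phi_{ti}=\sqrt{p_i}\,V_t(z_i)$ and $Q_{is}=q_{si}$ for $i\notin G$. Take index sets $I,J$ of size $j$, and let $K$ range over the $j$-subsets of the complement of $G$. By the Cauchy–Binet formula and Cauchy–Schwarz,
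$$(\det F_{IJ})^2\le\sum_K(\det\Phi_{IK})^2\ \sum_K(\det Q_{KJ})^2 .$$
By Lemma 4, the first sum is at most $(4\Gamma\tau)^{2j}\sum_K\prod_{i\in K}p_i\le(4\Gamma\tau)^{2j}S^j/j!$. The second sum is the Gram determinant of $j$ vectors of norm at most σ, so it is at most $\sigma^{2j}$. Hence
$$(\det F_{IJ})^2\le\eta^{2j}\,\frac{(\tau^2S/256)^j}{j!}\le\eta^{2j}e^{\tau^2S/256}.$$
So $F$ has growth $(e^{\tau^2S/512},\eta)$. Applying Lemma 4 twice to the matrix in (6) gives
$$\tau^m<e^{\tau^2S/512}\Big(\big(\tfrac14+1+1\big)^2\eta\Big)^m=e^{\tau^2S/512}\Big(\frac{81\,\tau}{160}\Big)^m .$$
Since $\ln(160/81)>1/2$, we obtain $m<\tau^2S/256$, and therefore $|M|\le S$. The consequence for $\sigma=4\varepsilon$ follows from Lemmas 1 and 2. □

**Proof:** [of Theorem 4, Part 2] Take any matrix of pairings of unit-ball vectors. Among its square submatrices, let $P=(\langle v_i,z_j\rangle)_{i,j\le n}$ maximize $\gamma=|\det P|^{1/n}$. It suffices to bound γ, which we may assume positive. By maximality, $P$ has growth $(1,\gamma)$. By Hadamard's inequality, $\gamma^2\le n$.

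*A triangular system.* Apply Gram–Schmidt to the rows of $P$, always choosing the row farthest from the span of those already chosen, and renumber the rows in this order. This gives orthonormal vectors $g_1,\dots,g_n\in\mathbb R^n$ and distances $d_1\ge\dots\ge d_n$ with product $\gamma^n$.

Let $k=\lfloor n/2\rfloor$. By Cauchy–Binet, $d_1\cdots d_k\le\binom nk^{1/2}\gamma^k\le2^{n/2}\gamma^k$. Thus $d_{k+1}^{\,n-k}\ge2^{-n/2}\gamma^{n-k}$, and so $d_{k+1}\ge\gamma/2$. For $i\le k+1$, put $w_i=d_i^{-1}\sum_jg_{ij}z_j$. Then
$$\langle v_i,w_i\rangle=1,\qquad\langle v_i,w_l\rangle=0\quad\text{for }l>i.\tag{7}$$

*The sequence.* Let $c=8\alpha\sqrt{3R}$ and $m=\lceil12\lambda c^2/(\gamma^2\varepsilon^2)\rceil$. The first phase has $m$ copies of each $\varepsilon z_j$. The second phase has blocks $i=k+1,k,\dots,1$, in this order, where block $i$ has $\lceil\lambda/\varepsilon^2\rceil$ copies of $c\varepsilon w_i$. For small ε, all instances lie in the unit ball.

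*The clairvoyant cost.* We can represent $c\varepsilon w_i$ exactly by giving weight $cg_{ij}/(d_im)$ to each copy of $\varepsilon z_j$. These weights satisfy $\lambda\|q\|_2^2=\lambda c^2/(d_i^2m)\le\varepsilon^2/3$. So the first phase is an $(\varepsilon/\sqrt3)$-feasible set, and $\mathrm{OPT}_\varepsilon\le nm$ by Lemma 1.

*The online cost.* If the second phase is replaced by zeros, then always predicting 0 is accurate, and $\mathrm{OPT}_\varepsilon=0$. So under $u=0$ the online sampler makes at most $R\lambda/\varepsilon^2$ expected queries in the first phase. On the actual sequence, Lemma 2 then gives a $4\alpha\varepsilon$-feasible design $p$ with mass at most $2R\lambda/\varepsilon^2$ on the first phase, and with
$$|p|\le2R\,\big(nm+\lambda/\varepsilon^2\big).\tag{8}$$

Let $S_i$ be the mass of $p$ on block $i$. Suppose some step in this block has $p_t<1$. Using a multiple of $v_i$ in (2), together with (7), we get
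$$c^2\varepsilon^2\le16\alpha^2\varepsilon^2\big(1+2R+c^2\varepsilon^2S_i/\lambda\big).$$
Since $16\alpha^2(1+2R)\le c^2/4$, this gives $S_i\ge3\lambda/(64\alpha^2\varepsilon^2)$. The same bound holds if $p_t=1$ throughout the block.

There are at least $n/2$ blocks. Substitute into (8), multiply by $\varepsilon^2/(2n\lambda)$, and let $\varepsilon\to0$. This gives
$$\frac3{256\,\alpha^2}\le R\Big(\frac{12c^2}{\gamma^2}+\frac1n\Big)\le\frac{2305\,\alpha^2R^2}{\gamma^2},$$
where the last step uses $\gamma^2\le n$. Hence $\gamma\le450\,\alpha^2R$. □

**Remark 2** *For BBQ itself, the linear dependence on Γ in Part 1 is necessary. In the last construction, use $\lceil16\lambda/(\gamma^2\sigma^2)\rceil$ copies of each $\tau z_j$, followed by long blocks of $2\tau w_i$. The first phase is a σ-feasible set, and BBQ skips all of it. By (2) and (7), BBQ then makes at least $3\lambda/(4\tau^2)$ queries per block. As $\tau\to0$ with $\tau/\sigma$ fixed, its ratio is $\Omega(\gamma^2\sigma^2/\tau^2)$.*

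## 6. Conclusions and open problems

In an RKHS, the BBQ rule is optimal on every individual sequence, up to constant factors in accuracy and in the number of labels. Foresight, randomization and label-dependent queries improve on it by no more than those factors. The spaces in which an online sampler can have this property are exactly the weak Hilbert spaces.

Two quantitative gaps remain. With a constant query ratio, Theorem 4 places the best accuracy factor between order $\sqrt\Gamma$ and order Γ, and we do not know its value for $\ell_r^d$. For uniform accuracy at fixed confidence, Theorem 3 places it between order $(\ln T/\ln\ln T)^{1/4}$ and order $(\ln T)^{1/2}$. In the first case, Remark 2 shows that any improvement needs a rule other than thresholding the width.
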